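\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\U{\mathrm{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\let\epsilon=\varepsilon

\title{\bf The lifetime of neural activity under weak leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a finite system of spiking neurons with excitatory chemical synapses, electrical synapses and leakage of rate $\alpha>0$. The spiking rate $\varphi$ is non-decreasing, vanishes only at $0$, and $\varphi(x)/x$ is integrable at $0$. Duarte and Ost proved, for continuous $\varphi$ differentiable at $0$, that the total number $K$ of spikes is almost surely finite.

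We show that $K$ has an exponential tail, and we find its exponential order when the network is fixed and $\alpha\to0$. In the presence of electrical synapses, for any non-negative weights and any non-null initial configuration, $\alpha\log\E[K]$ converges to $N\int_0^b\varphi(x)x^{-1}dx$. Here $N$ is the number of neurons, and $b$ is given by an explicit minimum over subnetworks, of feedback arc set type. If every neuron has an outgoing synapse, then $K/\E[K]$ is asymptotically exponential, with an exponentially small relative error over the whole tail. Without electrical synapses, for strongly connected networks and non-increasing $\varphi(x)/x$, we obtain the same limit law and a different explicit exponent. The results also hold for the last spiking time if $\varphi(x)=O(x^p)$ at $0$ for some $p>0$.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, neuronal systems, electrical synapses, leak current, extinction time, metastability, feedback arc set\\

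{\it AMS Classification}: 60K35, 60J25, 60F10

\section{Introduction}

We ask how long a finite network of neurons remains active when it receives no external input. We work with the model of Duarte and Ost \cite{DO}, a piecewise deterministic Markov process inspired by the model of Galves and L\"ocherbach \cite{GL}. Each of $N$ neurons has a non-negative membrane potential, and a neuron with potential $x$ spikes at rate $\varphi(x)$. A spike of neuron $i$ sends its potential to $0$ and raises that of neuron $j$ by $W_{i\to j}$ ({\it chemical synapses}). Between spikes, the potentials relax to their average at rate $\lambda$ ({\it electrical synapses}) and decay at rate $\alpha$ ({\it leak currents}).

The main theorem of \cite{DO}, Theorem 2.3 there, says that if $\alpha>0$ and $\varphi$ vanishes and is differentiable at $0$, then the total number $K$ of spikes is almost surely finite. So is the last spiking time $L$. For $\lambda=0$ and random weights, Robert and Touboul \cite{RT} reached the same conclusion when $\int_0^1\varphi(x)x^{-1}dx<\infty$; see also \cite[Section 7]{GL2}. Coregliano \cite{Cor} characterized extinction for more general decay laws, without electrical synapses. These theorems do not give the size of $K$ or $L$.

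The results on long survival that we know concern large homogeneous populations. The closest is due to L\"ocherbach and Monmarch\'e \cite{LM}. For $\lambda=0$ and $W_{i\to j}=h/N$ with $h$ large, they bound $L$ from below by an exponential in $N$. For saturating rates, they also show that certain related exit times are asymptotically exponential. Metastability in other neuronal models, again as the population grows, is studied by Brochini and Abadi \cite{BA}, Andr\'e \cite{And} and Laxa \cite{Laxa}.

In this paper the network is fixed. We assume that $\varphi$ is non-decreasing, vanishes only at $0$ and satisfies the integral condition above. Theorem \ref{tail} strengthens the finiteness of $K$ to an exponential tail bound, for all $\alpha>0$ and $\lambda\ge0$. Our main result, Theorem \ref{main}, states that for $\lambda>0$, any non-negative weights and any non-null initial configuration,
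$$
\E[K]=\exp\Big\{\frac{1}{\alpha}\Big(N\int_0^b\frac{\varphi(x)}{x}\,dx+o(1)\Big)\Big\},\qquad \alpha\to0 .
$$
The level $b$ is found as follows. Starting from rest, let some distinct neurons spike one immediately after another, and divide the potential left in the network by the number of spikes. The smallest possible ratio is $b$.

If moreover each neuron has an outgoing synapse, Theorem \ref{explaw} shows that the tail of $K$ is that of an exponential law, up to a uniform and exponentially small relative error. It also covers strongly connected networks with $\lambda=0$. For these, Theorem \ref{nogap} gives the exponent when $\varphi(x)/x$ is non-increasing. All these statements hold for $L$ too, provided $\varphi(x)=O(x^p)$ at $0$ for some $p>0$.

The main difficulty is to show that no combination of spikes and silent periods brings the system to rest more cheaply than a single silence starting at average potential $b$. The average potential is not enough for this purpose, since a spike may lower it. We use instead the smallest average that an instantaneous burst of spikes could leave. This quantity obeys a one-dimensional inequality from one spike to the next (Lemma \ref{key}).

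Section \ref{sec:model} contains the definitions and the statements. Sections \ref{sec:tail} to \ref{sec:nogap} prove the four theorems in turn. In Section \ref{sec:disc} we compute examples and compare our results with those of \cite{LM}.

\section{Model definition and main results}
\label{sec:model}

Fix $N\ge2$, write $\cN=\{1,\ldots,N\}$, and take weights $W_{i\to j}\geq0$ with $W_{i\to i}=0$. Put $m_i=\sum_jW_{i\to j}$ and $m=\max_im_i$. For $u\in\R_+^N$ let $|u|=\sum_iu_i$, $\bar u=|u|/N$ and $\|u\|=\max_iu_i$. The vector $(1,\ldots,1)$ is denoted by $\one$. A spike of neuron $i$ turns $u$ into $\Delta_iu$, where $(\Delta_iu)_i=0$ and $(\Delta_iu)_j=u_j+W_{i\to j}$ for $j\ne i$.

For $\alpha>0$ and $\lambda\ge0$, the process $(\U(t))_{t\ge0}$ has generator
\begin{equation*}
\mathcal Lf(u)=\sum_{i\in\cN}\varphi(u_i)[f(\Delta_iu)-f(u)]-\sum_{i\in\cN}[\alpha u_i+\lambda(u_i-\bar u)]\frac{\partial f}{\partial u_i}(u).
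\end{equation*}
Between spikes it follows the flow
\begin{equation}\label{flow}
\Phi_tu=e^{-\alpha t}\big[e^{-\lambda t}u+(1-e^{-\lambda t})\bar u\one\big].
\end{equation}
We construct it jump by jump; Theorem \ref{tail} excludes explosion. Its law started from $u$ is $\P_u$. Let $T_0=0$, and let $T_n$ be the $n$-th spiking time of the system, equal to $\infty$ if there is none. We study
$$
K=\#\{n\geq1:T_n<\infty\}\qquad\mbox{and}\qquad L=T_K .
$$

\begin{ass}\label{a1}
The function $\varphi:\R_+\to\R_+$ is non-decreasing, $\varphi(0)=0$, and for all $x>0$ we have $\varphi(x)>0$ and
$$
\Psi(x):=\int_0^x\frac{\varphi(s)}{s}\,ds<\infty .
$$
\end{ass}

\begin{ass}\label{a2}
For some $p>0$, $\varphi(x)=O(x^p)$ as $x\to0$.
\end{ass}

The hypotheses of \cite[Theorem 2.3]{DO} imply both assumptions, with $p=1$. We do not require $\varphi$ to be continuous.

\medskip
\noindent{\bf Convention.} Assumption \ref{a1} is always in force. The letter $Z$ stands for $K$, or for $L$ when Assumption \ref{a2} also holds.
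\medskip

The first result holds for every leakage rate and contains \cite[Theorem 2.3]{DO}.

\begin{thm}\label{tail}
For any weights, any $\alpha>0$ and any $\lambda\ge0$, there are constants $c,C>0$ such that
$$
\P_u(Z>t)\le C(1+|u|)e^{-ct},\qquad u\in\R_+^N,\ t\ge0 .
$$
\end{thm}

In the remaining theorems $N$, the weights, $\lambda$ and $\varphi$ are fixed, and $\alpha\to0$. For the limit law we need the network to be able to sustain its activity.

\begin{ass}\label{a3}
One of the following holds:
\begin{itemize}
\item[(a)] $\lambda>0$ and $m_i>0$ for all $i\in\cN$;
\item[(b)] $\lambda=0$ and the directed graph with arcs $\{(i,j):W_{i\to j}>0\}$ is strongly connected.
\end{itemize}
\end{ass}

\begin{thm}\label{explaw}
Under Assumption \ref{a3} there are numbers $\gamma_\alpha>0$, depending on the choice of $Z$, with the following property. For every $u\ne0$ there is $c>0$ such that, for all sufficiently small $\alpha$,
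$$
\sup_{t\ge0}\big|e^{\gamma_\alpha t}\,\P_u(Z>t)-1\big|\le e^{-c/\alpha}.
$$
In particular $\gamma_\alpha\E_u[Z]\to1$, and $Z/\E_u[Z]$ converges in law, and with all moments, to an exponential variable of mean one.
\end{thm}

To describe the scale of $Z$, set $F(\emptyset)=0$ and, for $A\subset\cN$ with $k\ge1$ elements,
\begin{equation}\label{defF}
F(A)=\min|\Delta_{i_k}\cdots\Delta_{i_1}0|=\sum_{i\in A,\,j\notin A}W_{i\to j}+\min\sum_{1\le l<n\le k}W_{i_n\to i_l}.
\end{equation}
Both minima are over the orderings $(i_1,\ldots,i_k)$ of $A$. The last one is the minimal weight of a feedback arc set of the subnetwork $A$. Define
\begin{equation}\label{defb}
b=\min_{\emptyset\ne A\subset\cN}\frac{F(A)}{\#A}.
\end{equation}
Since $F(\{i\})=m_i$ and $F(A)\ge\min_im_i$ for $A\neq\emptyset$, we have $b>0$ if and only if all the $m_i$ are positive. We can now state the main theorem.

\begin{thm}\label{main}
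Let $\lambda>0$. For any weights and any $u\ne0$,
$$
\lim_{\alpha\to0}\alpha\log\E_u[Z]=N\Psi(b).
$$
If $b>0$, then moreover the average potential $\bar\U(L)$ left by the last spike converges to $b$ in $\P_u$-probability. This last assertion does not require Assumption \ref{a2}.
\end{thm}

The exponent is the same for all $\lambda>0$, but in general it changes at $\lambda=0$. For an ordering $\pi$ of $\cN$, let $v^\pi$ be the configuration obtained when all neurons spike instantaneously in the order $\pi$. Whatever the initial configuration,
$$
v^\pi_j=\sum_{k\ \mathrm{after}\ j\ \mathrm{in}\ \pi}W_{k\to j}.
$$

\begin{thm}\label{nogap}
Suppose that Assumption \ref{a3}(b) holds and that $\varphi(x)/x$ is non-increasing on $(0,\infty)$, as is the case for concave $\varphi$. Then, for any $u\neq0$,
$$
\lim_{\alpha\to0}\alpha\log\E_u[Z]=\min_\pi\sum_{j\in\cN}\Psi(v_j^\pi).
$$
\end{thm}

\section{Proof of Theorem \ref{tail}}
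\label{sec:tail}

We write $Y_n=\U(T_n)$ for $n\le K$, and $h_u(t)=\sum_j\varphi((\Phi_tu)_j)$ for the total spiking rate along the flow. Thus $\P_u(T_1>t)=\exp\{-\int_0^th_u(s)ds\}$. By \eqref{flow},
\begin{equation}\label{hazard}
\varphi(\bar ue^{-\alpha t})\le h_u(t)\le N\varphi(\|u\|e^{-\alpha t}).
\end{equation}
A change of variables gives
\begin{equation}\label{psi}
\int_0^t\varphi(xe^{-\alpha s})\,ds=\frac{\Psi(x)-\Psi(xe^{-\alpha t})}{\alpha},\qquad 0\le t\le\infty,
\end{equation}
and therefore
\begin{equation}\label{silence}
e^{-N\Psi(\|u\|)/\alpha}\le\P_u(K=0)\le e^{-\Psi(\bar u)/\alpha}.
\end{equation}

As in \cite{DO,RT}, we use the total potential as a Lyapunov function. We apply it at the spiking times, which gives estimates that are uniform in $\alpha$.

\begin{lema}\label{drift}
Let $r=2N^2(m+1)$ and, on $\{K\ge n\}$, let $M_n=\#\{0\le k<n:|Y_k|\le r\}$. There is $\delta>0$, depending only on $N$ and $m$, such that for all $u$ and $n$,
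$$
\P_u(K\ge n,\ M_n\le\delta n)\le(1+|u|)e^{-\delta n}.
$$
\end{lema}

\begin{proof}
Given $T_1=t<\infty$, the spiking neuron has maximal potential with probability at least $1/N$, because $\varphi$ is non-decreasing. In that case the reset removes at least $|\Phi_tu|/N$. Every spike adds at most $m$, and $|\Phi_tu|\le|u|$. Hence $V(u)=1+|u|$ satisfies
$$
\E_u[V(Y_1);K\ge1]\le(1-N^{-2})V(u)+m+1 .
$$
The right-hand side is always at most $(m+2)V(u)$. If $|u|>r$, it is at most $\rho V(u)$, where $\rho=1-1/(2N^2)$. So the process equal to $V(Y_n)\rho^{-(n-M_n)}(m+2)^{-M_n}$ on $\{K\ge n\}$, and to $0$ elsewhere, is a supermartingale. As $V\ge1$, the probability in the statement is at most $V(u)\rho^n((m+2)/\rho)^{\delta n}$. It suffices to choose $\delta$ with $\rho((m+2)/\rho)^\delta\le e^{-\delta}$.
\end{proof}

\begin{cor}\label{trials}
Suppose that $\P_y(K<n_0)\ge\kappa$ whenever $|y|\le r$, where $n_0\ge1$ is an integer and $0<\kappa<1$. Then for all $u$ and $n$,
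$$
\P_u(K\ge n)\le(1+|u|)e^{-\delta n}+(1-\kappa)^{\delta n/n_0-1}.
$$
\end{cor}

\begin{proof}
Select the first index $k$ with $|Y_k|\le r$, then the first such index at least $n_0$ steps later, and so on. If $M_n>\delta n$, at least $\delta n/n_0$ selected indices are smaller than $n$. All of these but the last are followed by at least $n_0$ spikes. The bound follows from the strong Markov property and Lemma \ref{drift}.
\end{proof}

The next lemma converts numbers of spikes into times.

\begin{lema}\label{gaps}
Under Assumption \ref{a2} there is $c>0$, independent of $\alpha$, such that with $\theta=c(\alpha\wedge1)^2$ we have, for all $u$, $n$ and $t$,
$$
\E_u[e^{\theta T_1}-1;T_1<\infty]\le1\qquad\mbox{and}\qquad\P_u(T_{n\wedge K}>t)\le2^ne^{-\theta t}.
$$
\end{lema}

\begin{proof}
If $\bar u\ge e^{\alpha t/2}$, then $h_u\ge\varphi(1)$ on $[0,t/2]$, so $\P_u(T_1>t)\le e^{-\varphi(1)t/2}$. Otherwise $\|u\|\le Ne^{\alpha t/2}$. Since $\Psi(x)/x^p$ is bounded on $(0,N]$, \eqref{hazard} and \eqref{psi} then give
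$$
\P_u(t<T_1<\infty)\le\int_t^\infty h_u(s)\,ds\le\frac N\alpha\Psi(Ne^{-\alpha t/2})\le\frac C\alpha e^{-p\alpha t/2}.
$$
Integrating the sum of the two bounds against $\theta e^{\theta t}dt$, we obtain
$$
\E_u[e^{\theta T_1}-1;T_1<\infty]\le\frac{\theta}{\varphi(1)/2-\theta}+\frac{C\theta}{\alpha(p\alpha/2-\theta)}\le1
$$
for $c$ small enough. The Markov property yields $\E_u[e^{\theta T_{n\wedge K}}]\le2^n$, which implies the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
By \eqref{silence}, Corollary \ref{trials} applies with $n_0=1$ and $\kappa=e^{-N\Psi(r)/\alpha}$. This settles the case $Z=K$. For $Z=L$, take $n=\lfloor\theta t\rfloor$ in the inequality $\P_u(L>t)\le\P_u(K>n)+2^ne^{-\theta t}$.
\end{proof}

\section{Proof of Theorem \ref{explaw}}
\label{sec:exp}

Assumption \ref{a3} holds throughout this section. From now on $\alpha\le1$, and $c,C$ denote positive constants which may change from line to line and may depend on the initial configuration, but never on $\alpha$.

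Let $w$ be the smallest positive weight. Then $\|Y_n\|\ge w$ for $1\le n\le K$. We put
$$
\cC=\{u\in\R_+^N:\|u\|\ge w,\ |u|\le r\}.
$$

We shall often prescribe the first $n$ spiking neurons $i_1,\ldots,i_n$ together with the gaps $s_k=T_k-T_{k-1}$. We call this a {\it schedule}. Let $a_k$ be the potential of $i_k$ just before the $k$-th spike of the schedule. The total potential never exceeds $|u|+nm$. Hence, under $\P_u$, the density of the schedule with respect to $ds_1\cdots ds_n$ is at least
\begin{equation}\label{density}
\exp\big\{-N\varphi(|u|+nm)(s_1+\cdots+s_n)\big\}\prod_{k=1}^n\varphi(a_k).
\end{equation}
In case (a), if $\|u\|\ge w$, then \eqref{flow} shows that every schedule satisfies
\begin{equation}\label{ak}
a_k\ge e^{-s_k}(1-e^{-\lambda s_k})\,w/N .
\end{equation}
So in case (a) the density is bounded below, uniformly in $\alpha$, when $u$ ranges over a bounded subset of $\{\|u\|\ge w\}$ and the gaps over a compact subset of $(0,\infty)$.

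We first prove a Doeblin condition. The idea of erasing the initial configuration by making all neurons spike appears in \cite{DO,RT}, and the Jacobian argument for $\lambda>0$ comes from \cite[Section 4]{DO}. We need a version that is uniform in $\alpha$ and includes the elapsed time.

\begin{prop}\label{doeblin}
There exist $\alpha_0>0$, $\kappa\in(0,1)$, an integer $n_0$, a measurable map $n:\cC\to\{1,\ldots,n_0\}$ and a bounded interval $J$ with $\inf J>0$ such that the following holds. For each $\alpha\le\alpha_0$ there is a probability measure $\nu=\nu_\alpha$ with
\begin{equation}\label{minor}
\P_u(T_{n(u)}\in dt,\ Y_{n(u)}\in dy)\ge\kappa\,\mathrm{Unif}_J(dt)\,\nu(dy),\qquad u\in\cC .
\end{equation}
All the $\nu_\alpha$ are carried by one bounded subset of $\{\|y\|\ge w\}$.
\end{prop}

\begin{proof}
{\it Case (a).} Let $v=v^\pi$ for $\pi=(1,\ldots,N)$. For $t\in\R^N$ put
$$
\Gamma(t;u,\alpha)=\Delta_N\Phi_{t_N-t_{N-1}}\cdots\Delta_2\Phi_{t_2-t_1}\Delta_1\Phi_{t_1}u .
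$$
This formula defines a smooth function of $(t,u,\alpha)\in\R^{2N+1}$. Its last coordinate is zero, and $\Gamma(0;u,\alpha)=v$. Let $\Theta=(\Gamma_1,\ldots,\Gamma_{N-1},t_N)$.

We compute the Jacobian of $\Theta$ in $t$ at $(0;v,0)$. Let $P_j$ be the projection that sets coordinate $j$ to zero, and let $Hz=\lambda(\bar z\one-z)$. For $k<N$, with $z=\Delta_{k-1}\cdots\Delta_1v$,
$$
\partial_{t_k}\Gamma(0;v,0)=P_N\cdots P_{k+1}(P_kHz-H\Delta_kz).
$$
The coordinates $j>k$ of this vector vanish, and its $k$-th coordinate is $-\lambda|\Delta_kz|/N\le-\lambda m_k/N<0$. The last row of the Jacobian matrix is $(0,\ldots,0,1)$. The matrix is thus triangular and invertible. By continuity it is also invertible at some $(t^0;v,0)$ with $0<t^0_1<\cdots<t^0_N$.

Apply the inverse function theorem to $(t,u,\alpha)\mapsto(\Theta,u,\alpha)$ at that point. We obtain a bounded open box $O\times J'\subset\R^{N-1}\times(0,\infty)$, a bounded neighbourhood $B$ of $v$ and $\alpha_0>0$ with the following property. For $u\in B$ and $0\le\alpha\le\alpha_0$, the map $\Theta(\cdot\,;u,\alpha)$ is a diffeomorphism onto $O\times J'$ from an open set contained in a fixed compact subset of $\{0<t_1<\cdots<t_N\}$. Its Jacobian is bounded on that compact set. By \eqref{density} and \eqref{ak}, if $u\in B$ and $\|u\|\ge w$, then the law of $(Y_N,T_N)$ under $\P_u$ dominates a fixed positive multiple of Lebesgue measure on $(O\times\{0\})\times J'$.

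Now start from any $u\in\cC$ and let $1,\ldots,N$ spike in this order with gaps in $[s,2s]$. For a small fixed $s>0$, this forces $Y_N\in B$ and makes $T_N$ smaller than half the length of $J'$. The probability of this event is bounded below uniformly in $u$ and $\alpha$. The Markov property gives \eqref{minor} with $n(u)=2N$, with $J$ the right half of $J'$, and with $\nu$ uniform on $O\times\{0\}$. We record for later use that
\begin{equation}\label{support}
\nu\mbox{ is carried by }\{\Gamma(t;v,0):0<t_1<\cdots<t_N\}.
\end{equation}

{\it Case (b).} Fix a directed walk $j_1\to\cdots\to j_\ell$ visiting every neuron. If these neurons spike in turn, with gaps $s_2,\ldots,s_\ell$ between consecutive spikes, then every coordinate is reset. The final configuration therefore depends only on these gaps and on $\alpha$. Let $\nu_\alpha$ be its law when the gaps are independent and uniform on $(0,1/\ell)$.

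Given $u\in\cC$, take the first neuron $i$ with $u_i\ge w$ and a shortest directed path from $i$ to $j_1$. Let the neurons of the path other than $j_1$ spike in turn, with gaps in $(0,1/N)$. Let $j_1$ spike at a time $t\in(1,3)$, and complete the walk with gaps in $(0,1/\ell)$. All the $a_k$ are at least $we^{-3}$, so \eqref{density} is bounded below. For each $(s_2,\ldots,s_\ell)$, the final time $t+s_2+\cdots+s_\ell$ covers $J=(2,3)$ as $t$ varies. This proves \eqref{minor} with $n(u)\le N+\ell$.
\end{proof}

We next apply the splitting construction of Athreya and Ney \cite{AN} and Nummelin \cite{Num}. A {\it trial} starts at the first index $k\geq0$ with $Y_k\in\cC$ and lasts $n(Y_k)$ spikes. If these spikes occur, we declare the trial successful by means of an independent uniform variable. The probability of doing so is the density of the right-hand side of \eqref{minor} with respect to the left-hand side, evaluated at the duration and the final configuration of the trial. After a failure, a new trial starts at the first index at least $k+n(Y_k)$ at which the chain is in $\cC$.

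Given the past, each trial succeeds with probability $\kappa$, and given success, its duration and final configuration have law $\mathrm{Unif}_J\otimes\nu$. Let $\sigma$ be the index at which the first successful trial ends, with $\sigma=\infty$ if there is none. Conditionally on $\sigma<\infty$, the process after $T_\sigma$ has law $\P_\nu$ and is independent of $(\sigma,T_\sigma)$. Restarting the construction at $T_\sigma$ cuts the trajectory into {\it cycles}, the last of which is never completed. Set
$$
q=\P_\nu(\sigma=\infty),\qquad n_\alpha=\lfloor\alpha^{-2}\rfloor .
$$
Since $K<\infty$ almost surely, $q>0$.

\begin{lema}\label{cycle}
Fix $u\ne0$, and let $\P$ be either $\P_u$ or $\P_\nu$. Put $D=\sigma\wedge K$ if $Z=K$, and $D=T_{\sigma\wedge K}$ if $Z=L$. For small $\alpha$ and all $n,t\ge0$,
$$
\P(\sigma\wedge K>n)\le Ce^{-cn},\qquad\P(D>t)\le Ce^{-c\alpha^2t},\qquad\P(\sigma=\infty)\le e^{-c/\alpha}.
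$$
\end{lema}

\begin{proof}
If $\sigma\wedge K>n$ and $M_n>\delta n$, then at least $\delta n-1$ indices $k<n$ satisfy $Y_k\in\cC$. So at least $(\delta n-1)/n_0$ trials start before $n$, and all but the last of them have failed. This has probability at most $(1-\kappa)^{(\delta n-1)/n_0-1}$. Together with Lemma \ref{drift}, this gives the first bound. The second follows from the first, with the help of Lemma \ref{gaps} and the choice $n=\lfloor\theta t\rfloor$ when $Z=L$.

All the averages $\bar Y_k$, $k\le K$, are at least $\min(\bar u,w/N)$. Thus \eqref{silence} gives $\P(K\le n_\alpha)\le(n_\alpha+1)e^{-c/\alpha}$. The third bound now follows from
\begin{equation}\label{qupper}
\P(\sigma=\infty)\le\P(K\le n_\alpha)+\P(\sigma\wedge K>n_\alpha).
\end{equation}
\end{proof}

It remains to estimate a geometric sum. We use the classical exponential tilting of a defective renewal process, see \cite{Asm}, together with Lorden's inequality \cite{Lor}. The latter states that, for a random walk with i.i.d.\ positive increments distributed as $\xi$, the mean overshoot at the first passage above any level $t\ge0$ is at most $\E[\xi^2]/\E[\xi]$.

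\begin{proof}[Proof of Theorem \ref{explaw}]
The measure $\mu(ds)=\P_\nu(D\in ds,\ \sigma<\infty)$ has mass $1-q$. It is carried by $[d,\infty)$, where $d=\min(1,\inf J)$. By Lemma \ref{cycle} there is $c_1>0$ such that, under both $\P_u$ and $\P_\nu$,
\begin{equation}\label{moment}
\E[D^2e^{2\gamma D}]\le C\alpha^{-4},\qquad0\le\gamma\le c_1\alpha^2 .
\end{equation}
We have $\int e^{\gamma s}\mu(ds)\ge(1-q)(1+\gamma d)$ and $q\le e^{-c/\alpha}$. So for small $\alpha$ the equation $\int e^{\gamma s}\mu(ds)=1$ has a unique solution $\gamma=\gamma_\alpha$, and $0<\gamma\le2q/d\le c_1\alpha^2$. This solution does not depend on $u$. Since $q=\int(e^{\gamma s}-1)\mu(ds)\le\gamma\E_\nu[De^{\gamma D}]$, we get
\begin{equation}\label{gammaq}
c\alpha^2q\le\gamma\le Cq .
\end{equation}

Under $\P_\nu$ we can write $Z=S+S'$, where $S$ is the contribution of the completed cycles and $S'$ that of the last cycle. These variables are independent, and $S'$ has the law of $D$ given $\sigma=\infty$. Let $\zeta_t$ be the overshoot above $t\ge0$ of a random walk with increment law $e^{\gamma s}\mu(ds)$. Decomposing according to the cycle in which the level $t$ is passed,
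$$
\P(S>t)=\sum_{k\ge1}\mu^{\otimes k}(s_1+\cdots+s_{k-1}\le t<s_1+\cdots+s_k)=e^{-\gamma t}\,\E[e^{-\gamma\zeta_t}].
$$
Lorden's inequality and \eqref{moment} give $\E[\zeta_t]\le C\alpha^{-4}$. Hence
\begin{equation}\label{Stail}
(1-C\gamma\alpha^{-4})e^{-\gamma t}\le\P(S>t)\le e^{-\gamma t},\qquad t\ge0 .
\end{equation}
The upper bound also holds, trivially, for $t<0$. By \eqref{moment}, \eqref{gammaq} and the Cauchy--Schwarz inequality,
$$
\E[e^{\gamma S'}]-1\le\frac\gamma q\,\E_\nu[De^{\gamma D};\sigma=\infty]\le C\alpha^{-2}\sqrt q,\qquad\E_u[e^{\gamma D}]-1\le C\alpha^{-2}q .
$$

Under $\P_u$, we may represent $Z$ as $D$ on $\{\sigma=\infty\}$ and as $D+S+S'$ on $\{\sigma<\infty\}$, with $(S,S')$ as above and independent of $(D,\sigma)$. Therefore \eqref{Stail} gives, for all $t\geq0$,
$$
\P_u(\sigma<\infty)(1-C\gamma\alpha^{-4})\le e^{\gamma t}\P_u(Z>t)\le\E_u[e^{\gamma D}]\,\E[e^{\gamma S'}].
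$$
By Lemma \ref{cycle}, both bounds are within $e^{-c/\alpha}$ of $1$ for small $\alpha$. The remaining assertions follow by integrating in $t$.
\end{proof}

The computation of the exponents is now reduced to a question about polynomially many spikes.

\begin{cor}\label{reduce}
If $\alpha\log\P_\nu(K\le n_\alpha)\to-I$ with $I$ finite, then $\alpha\log q\to-I$ and $\alpha\log\E_u[Z]\to I$ for every $u\ne0$.
\end{cor}

\begin{proof}
Each completed cycle contains a spike, so $\P_\nu(K\le n_\alpha)\le(n_\alpha+1)q$. Conversely, \eqref{qupper} and Lemma \ref{cycle} give $q\le\P_\nu(K\le n_\alpha)+Ce^{-cn_\alpha}$. Thus $\alpha\log q\to-I$, and we conclude by \eqref{gammaq} and Theorem \ref{explaw}.
\end{proof}

\section{Proof of Theorem \ref{main}}
\label{sec:main}

Let $\lambda>0$. Until the last step of the proof we suppose that $b>0$, so that Assumption \ref{a3}(a) holds. For $A\subset\cN$ define
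$$
G_A(u)=F(A)+\sum_{j\notin A}u_j,\qquad X(u)=\frac1N\min_{A\subset\cN}G_A(u).
$$
Thus $G_A(u)$ is the total potential left when the neurons of $A$ spike instantaneously in the best order. Taking $A=\emptyset$ shows that $X(u)\le\bar u$. The following lemma is the core of the argument.

\begin{lema}\label{key}
Let $\alpha\ge0$, $t\ge0$ and $0\le x\le\min(X(u),b)$, and put $y=xe^{-\alpha t}$. Then for every $i\in\cN$,
$$
X(\Delta_i\Phi_tu)\ge y+\frac{1-e^{-\lambda t}}{N}\,(b-y).
$$
\end{lema}

\begin{proof}
We first claim that, for all $z\in\R_+^N$ and $A\subset\cN$,
\begin{equation}\label{spike}
G_A(\Delta_iz)\ge G_{A\cup\{i\}}(z).
\end{equation}
If $i\in A$, this holds because the spike does not lower any coordinate outside $A$. If $i\notin A$, place $i$ in front of an optimal ordering of $A$. The potential that $i$ sends into $A$ is erased by the later spikes, so
$$
F(A\cup\{i\})\le F(A)+\sum_{j\notin A\cup\{i\}}W_{i\to j}.
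$$
Adding $\sum_{j\notin A\cup\{i\}}z_j$ to both sides gives \eqref{spike}.

By \eqref{spike}, it is enough to bound $G_A(\Phi_tu)$ from below when $k=\#A\ge1$. Write $a=e^{-\alpha t}$ and $\beta=e^{-\lambda t}$. We have $\sum_{j\notin A}u_j\ge Nx-F(A)$ and $\bar u\ge x$. Hence, by \eqref{flow},
\begin{align*}
G_A(\Phi_tu)&\ge F(A)+a\beta\,(Nx-F(A))+a(1-\beta)(N-k)x\\
&=Ny-(1-\beta)ky+(1-a\beta)F(A)\\
&\ge Ny+(1-\beta)k(b-y).
\end{align*}
The last step uses $a\le1$ and $F(A)\ge kb$. Since $k\ge1$ and $y\le b$, the lemma follows.
\end{proof}

\begin{cor}\label{start}
We have $X(Y_0)\ge b$, $\P_\nu$-almost surely.
\end{cor}

\begin{proof}
By \eqref{defb}, $X(b\one)\ge b$. Lemma \ref{key} with $\alpha=0$ and $x=b$ shows that, without leakage, every schedule preserves $\{X\ge b\}$. This set therefore contains $v=\Delta_N\cdots\Delta_1(b\one)$, and then all the configurations in \eqref{support}.
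\end{proof}

We first exhibit a way to stop: the network lowers its average to nearly $b$ by spiking, and then stays silent.

\begin{prop}\label{lower}
We have $\displaystyle\liminf_{\alpha\to0}\alpha\log\P_\nu(K\le n_\alpha)\ge-N\Psi(b)$.
\end{prop}

\begin{proof}
Fix $\epsilon\in(0,1)$. Let $A$ attain the minimum in \eqref{defb}, and let $k=\#A$. In a {\it round}, the neurons of $A$ spike in an order attaining $F(A)$; the first gap of the round is long and the others are short.

Consider the flow with $\alpha=0$. Then $\Phi_tu\to\bar u\one$ as $t\to\infty$ and $\Phi_tu\to u$ as $t\to0$, uniformly on bounded sets. In this limit, a round changes the average potential from $x$ to
$$
\frac{(N-k)x+F(A)}{N}=b+\Big(1-\frac kN\Big)(x-b).
$$
Choose first the number of rounds large, and then the gaps sufficiently long or short. We get an integer $n_1$, a list of $n_1$ neurons and a compact box of gaps in $(0,\infty)^{n_1}$ with positive volume, on which the final average is at most $b+\epsilon$ for every starting point in the support of $\nu$. For a given schedule, leakage can only lower the potentials. So \eqref{density} and \eqref{ak} give
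$$
\P_\nu(K\ge n_1,\ \bar Y_{n_1}\le b+\epsilon)\ge c_\epsilon>0,
$$
uniformly in $\alpha$.

Let $\bar y\le b+\epsilon$, and define $R$ by $e^{-\lambda R}=\epsilon$. By \eqref{flow}, $\|\Phi_sy\|\le N(b+\epsilon)$ for all $s$, and $\|\Phi_sy\|\le(1+N\epsilon)(b+\epsilon)e^{-\alpha s}$ for $s\ge R$. Thus, by \eqref{psi},
$$
\P_y(K=0)\ge\exp\Big\{-NR\,\varphi\big(N(b+\epsilon)\big)-\frac N\alpha\Psi\big((1+N\epsilon)(b+\epsilon)\big)\Big\}.
$$
Multiply the two bounds, let $\alpha\to0$, and then let $\epsilon\to0$.
\end{proof}

We now show that no other way is cheaper. By Lemma \ref{key}, below the level $b-\epsilon$ the quantity $X$ can decrease only across long gaps. We shall select a bounded number of gaps which together cover its descent from $b-\epsilon$ to $0$.

\begin{prop}\label{upper}
We have $\displaystyle\limsup_{\alpha\to0}\alpha\log\P_\nu(K\le n_\alpha)\le-N\Psi(b)$. Moreover, for every $\eta>0$,
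\begin{equation}\label{strict}
\limsup_{\alpha\to0}\alpha\log\P_\nu(K\le n_\alpha,\ |\bar Y_K-b|>\eta)<-N\Psi(b).
\end{equation}
\end{prop}

\begin{proof}
Fix $0<\epsilon<\min(b,1/2)$ and take $\alpha\le\lambda\epsilon/(2Nb)$. Define $R$ by $e^{-\lambda R}=\epsilon$, and put $\Psi_\epsilon(x)=\Psi((1-\epsilon)x)$ and $Q=\lceil4Nb/\epsilon\rceil$.

{\it Step 1: the cost of one gap.} For $s\ge R$, every coordinate of $\Phi_su$ is at least $(1-\epsilon)\bar ue^{-\alpha s}$. So if $\bar u\ge x$, then \eqref{psi} gives, for $0\le t\le\infty$,
\begin{equation}\label{cost}
\int_0^th_u(s)\,ds\ge\frac N\alpha\big[\Psi_\epsilon(x)-\Psi_\epsilon(xe^{-\alpha t})\big]-NR\,\varphi(x).
\end{equation}

{\it Step 2: selection of the gaps.} Consider a trajectory with $K<\infty$ and $X(Y_0)\ge b$. By Corollary \ref{start}, almost every trajectory is of this kind. Put $x_0=b-\epsilon$. Given $x_k\in(0,x_0]$, let $l_k$ be the last index $n\le K$ with $X(Y_n)\ge x_k$, and set
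$$
\tau_k=T_{l_k+1}-T_{l_k},\qquad y_k=x_ke^{-\alpha\tau_k}.
$$
If $l_k=K$, then $\tau_k=\infty$ and $y_k=0$, and we stop. Otherwise, the choice of $l_k$ and Lemma \ref{key} give
\begin{equation}\label{drop}
x_k>X(Y_{l_k+1})\ge y_k+\frac{1-e^{-\lambda\tau_k}}{N}(b-y_k).
\end{equation}
Note that $b-y_k\ge\epsilon$. If $\lambda\tau_k\le1$, then $1-e^{-\lambda\tau_k}\ge\lambda\tau_k/2$, and \eqref{drop} would imply
$$
b\alpha\tau_k\ge x_k-y_k>\frac{\lambda\epsilon\tau_k}{2N},
$$
contrary to the choice of $\alpha$. Hence $\lambda\tau_k>1$, and $1-e^{-\lambda\tau_k}>1/2$. We then define
$$
x_{k+1}=y_k+\frac{b-y_k}{4N}.
$$
By \eqref{drop}, $x_{k+1}\le X(Y_{l_k+1})$, so $l_{k+1}$ exists and is larger than $l_k$. Also by \eqref{drop}, $0<x_{k+1}\le x_k-\epsilon/(4N)$. The construction therefore stops at some step $k_*<Q$. Since $y_{k_*}=0$ and $x_{k+1}\ge y_k$,
\begin{equation}\label{cover}
\sum_{k\le k_*}\big[\Psi_\epsilon(x_k)-\Psi_\epsilon(y_k)\big]=\Psi_\epsilon(x_0)+\sum_{k<k_*}\big[\Psi_\epsilon(x_{k+1})-\Psi_\epsilon(y_k)\big]\ge\Psi_\epsilon(b-\epsilon).
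\end{equation}

{\it Step 3: a union bound.} Construct the process from independent exponential variables $\xi_0,\xi_1,\ldots$ of mean one, by setting
$$
T_{n+1}-T_n=\inf\Big\{t:\int_0^th_{Y_n}(s)\,ds\ge\xi_n\Big\}.
$$
The integral of the total rate over the gap following $T_n$ is at most $\xi_n$, also when that gap is infinite. Since $\bar Y_{l_k}\ge X(Y_{l_k})\ge x_k$, we may apply \eqref{cost} to each selected gap. By \eqref{cover}, on $\{K\le n_\alpha\}$ there are at most $Q$ distinct indices in $\{0,\ldots,n_\alpha\}$ for which the $\xi_n$ add up to at least
$$
z=\frac N\alpha\Psi_\epsilon(b-\epsilon)-QNR\,\varphi(b).
$$
For small $\alpha$ we can enlarge this set to exactly $Q$ indices. As $\E[e^{(1-\epsilon)\xi_0}]=1/\epsilon$, Markov's inequality gives
\begin{equation}\label{union}
\P_\nu(K\le n_\alpha)\le(n_\alpha+1)^Q\,\epsilon^{-Q}\,e^{-(1-\epsilon)z}.
\end{equation}
The numbers $Q$ and $R$ do not depend on $\alpha$. Letting $\alpha\to0$ and then $\epsilon\to0$ proves the first assertion.

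{\it Step 4: the last configuration.} Take also $\epsilon<\eta$. Suppose that $\bar Y_K<b-\eta$. Then $x_{k_*}\le\bar Y_K<x_0$, so $k_*\ge1$. Moreover $y_{k_*-1}\le x_{k_*}<b-\eta$, whence $x_{k_*}-y_{k_*-1}\ge\eta/(4N)$. The second sum in \eqref{cover} is therefore at least
$$
\omega=\min_{0\le y\le b}\big[\Psi(y+\eta/(8N))-\Psi(y)\big].
$$
This number does not depend on $\epsilon$, and it is positive because $\Psi$ is continuous and strictly increasing. So $\P_\nu(K\le n_\alpha,\ \bar Y_K<b-\eta)$ satisfies the bound \eqref{union} with $z+N\omega/\alpha$ in place of $z$. On the other hand, \eqref{cost} with $t=\infty$ gives
$$
\P_\nu(K\le n_\alpha,\ \bar Y_K>b+\eta)\le(n_\alpha+1)\exp\Big\{NR\,\varphi(b+\eta)-\frac N\alpha\Psi_\epsilon(b+\eta)\Big\}.
$$
Letting $\alpha\to0$ and then $\epsilon\to0$, we see that the left-hand side of \eqref{strict} is at most $-N\min\{\Psi(b)+\omega,\Psi(b+\eta)\}$.
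\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $b>0$, the exponent is given by Propositions \ref{lower} and \ref{upper} and Corollary \ref{reduce}. Decomposing over the cycles shows that, given $\sigma<\infty$, the configuration $\U(L)=Y_K$ has law $\P_\nu(Y_K\in\cdot\mid\sigma=\infty)$. Hence, by Lemma \ref{cycle},
$$
\P_u(|\bar Y_K-b|>\eta)\le e^{-c/\alpha}+\frac{\P_\nu(K\le n_\alpha,\ |\bar Y_K-b|>\eta)+Ce^{-cn_\alpha}}{q}.
$$
This tends to zero by \eqref{strict}, because $\alpha\log q\to-N\Psi(b)$.

It remains to treat $b=0$, that is, the case where $m_i=0$ for some $i$. Fix $\epsilon>0$. If $|y|\le r$ and $\bar y>\epsilon$, then, with $\P_y$-probability bounded below uniformly in $y$ and $\alpha$, the first spike is emitted by $i$ at a time in $[1,2]$. Such a step multiplies the total potential by at most $1-(1-e^{-\lambda})/N$. After at most $n_1=n_1(\epsilon)$ such steps the average is at most $\epsilon$. By \eqref{silence},
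$$
\P_y(K\le n_1)\ge c_\epsilon\,e^{-N\Psi(N\epsilon)/\alpha},\qquad|y|\le r,
$$
with $0<c_\epsilon\le1/2$. Summing the bound of Corollary \ref{trials} over $n$ gives $\E_u[K]\le C_\epsilon e^{N\Psi(N\epsilon)/\alpha}$. Under Assumption \ref{a2}, Lemma \ref{gaps} gives $\E_y[T_1;T_1<\infty]\le1/\theta$ for all $y$, so $\E_u[L]\le(1+\E_u[K])/\theta$. As $\epsilon$ is arbitrary, $\limsup\alpha\log\E_u[Z]\le0$. Finally,
$$
\E_u[Z]\ge\P_u(1<T_1<\infty)\ge e^{-N\varphi(\|u\|)}-e^{-\Psi(\bar u)/\alpha},
$$
which stays bounded away from zero as $\alpha\to0$. The limit is thus $0=N\Psi(b)$.
\end{proof}

\section{Proof of Theorem \ref{nogap}}
\label{sec:nogap}

Put $I=\min_\pi\sum_j\Psi(v^\pi_j)$. Recall the measure $\nu$ from case (b) of Proposition \ref{doeblin}. Under $\P_\nu$ we extend the trajectory to $[-1,0]$ as follows. It starts from the null configuration, and the neurons $j_1,\ldots,j_\ell$ are made to spike with the random gaps that define $\nu$, the last of them at time $0$. On $[-1,0]$ all potentials are at most $\ell m$. After this extension, every neuron $j$ has a last spiking time $t_j$, and these times are distinct.

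\begin{lema}\label{concave}
If $\pi$ is the ordering of the neurons by their last spiking times, then for every $j\in\cN$,
$$
\int_{t_j\vee0}^\infty\varphi(\U_j(t))\,dt\ge\frac{\Psi(v_j^\pi)}{\alpha}-\varphi(\ell m).
$$
\end{lema}

\begin{proof}
Let $w_1,\ldots,w_n$ be the successive inputs received by $j$ after $t_j$, and let $\Sigma_k=w_1+\cdots+w_k$. Every neuron that comes after $j$ in $\pi$ spikes after $t_j$, so $\Sigma_n\ge v^\pi_j$. The potential $z_k$ of $j$ just before the $k$-th input is at most $\Sigma_{k-1}$. Since $\varphi(x)/x$ is non-increasing, $\Psi$ is concave. Applying \eqref{psi} between the inputs, and using that $\U_j$ vanishes at $t_j$ and at infinity, we get
\begin{align*}
\alpha\int_{t_j}^\infty\varphi(\U_j(t))\,dt&=\sum_{k=1}^n\big[\Psi(z_k+w_k)-\Psi(z_k)\big]\\
&\ge\sum_{k=1}^n\big[\Psi(\Sigma_k)-\Psi(\Sigma_{k-1})\big]\ge\Psi(v^\pi_j).
\end{align*}
The integral over negative times is at most $\varphi(\ell m)$.
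\end{proof}

\begin{proof}[Proof of Theorem \ref{nogap}]
By Corollary \ref{reduce}, we must show that $\alpha\log\P_\nu(K\le n_\alpha)\to-I$.

For the upper bound we use the standard random time change construction. Take independent exponential variables $\xi_{j,n}$, $j\in\cN$, $n\geq0$, of mean one, independent of the trajectory on $[-1,0]$. Neuron $j$ emits its $(n+1)$-th spike after time $0$ when the integral of $\varphi(\U_j)$ since its $n$-th such spike (since time $0$ if $n=0$) reaches $\xi_{j,n}$. By Lemma \ref{concave}, on $\{K\le n_\alpha\}$ there is an ordering $\pi$ such that
$$
\max_{0\le n\le n_\alpha}\xi_{j,n}\ge\Psi(v_j^\pi)/\alpha-\varphi(\ell m)\qquad\mbox{for all }j\in\cN .
$$
For a fixed $\pi$ these $N$ events are independent. Summing over $\pi$,
$$
\P_\nu(K\le n_\alpha)\le N!\,(n_\alpha+1)^N\,e^{N\varphi(\ell m)}\,e^{-I/\alpha}.
$$

For the lower bound, let $\pi$ attain $I$, and go through the neurons in the order $\pi$. Skip a neuron if its potential is zero when its turn comes; otherwise let it spike after a gap in $(0,1/N)$. The list of spiking neurons depends only on which coordinates of $Y_0$ vanish. Each spiking neuron has received an input after its previous spike and within the last two units of time, so its potential is at least $we^{-2}$. By \eqref{density}, the probability of following such a schedule is bounded below uniformly in $\alpha$.

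Every neuron has potential zero right after its turn. The final configuration $y$ therefore satisfies $y_j\le v_j^\pi$ for all $j$. By \eqref{psi},
$$
\P_y(K=0)=\exp\Big\{-\frac1\alpha\sum_{j\in\cN}\Psi(y_j)\Big\}\ge e^{-I/\alpha}.
$$
Thus $\P_\nu(K\le N)\ge ce^{-I/\alpha}$, which completes the proof.
\end{proof}

\section{Final discussion}
\label{sec:disc}

The exponents are easy to compute in many cases. For symmetric weights, $F(A)$ is the total weight of the undirected edges meeting $A$. If in addition $m_i=m$ for all $i$, then $F(A)\ge m\,\#A/2$, with equality for $A=\cN$. So $b=m/2$, and for $\lambda>0$ the exponent is $N\Psi(m/2)$, whatever the geometry of the network. This covers all regular graphs with constant weights.

Theorems \ref{main} and \ref{nogap} show that electrical synapses of arbitrarily small fixed strength can change the exponent in either direction. On a directed ring with weights $w$ we have $b=w/N$. For $\varphi(x)=\sqrt x$, the exponent is $2\sqrt w$ when $\lambda=0$ and $2\sqrt{Nw}$ when $\lambda>0$. For the opposite effect, take the complete graph on four neurons with a fifth neuron attached to one of them, symmetric unit weights, and $\varphi(x)=x$. When $\lambda=0$ the exponent is the number of edges, $7$. When $\lambda>0$ it is $5$, since $b=1$: repeated spikes of the attached neuron drain the others through the electrical synapses.

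In \cite{LM} the leakage is fixed, $\lambda=0$, the interaction is of mean-field type and $N\to\infty$. The estimate obtained there for $L$ is a lower bound, and the exponential law is proved for auxiliary exit times. Here we obtain matching upper and lower exponents, and the exponential law for $L$ itself, on inhomogeneous networks. Our constants depend on $N$, however, so neither set of results implies the other.

The finiteness of $\Psi$ cannot be dropped. If the integral diverges, \eqref{hazard} shows that every non-null configuration produces a further spike almost surely, as observed in \cite[Lemma 1]{RT} for $\lambda=0$. Under Assumption \ref{a3} we then have $K=\infty$ for every $u\neq0$. We have not determined the subexponential factors in $\E_u[Z]$. For $\lambda=0$ and rates with $\varphi(x)/x$ not non-increasing, Theorem \ref{explaw} still applies to strongly connected networks, but we have not identified the exponent.

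\end{document}
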